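# Maximal power of a stochastic thermodynamic engine with a given period and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of a microscopic heat engine depends on the force that drives it, on how fast it can be cycled, and on its number of degrees of freedom. We consider an overdamped ensemble in $\mathbb R^d$, with damping coefficient $\gamma$, that meets a hot bath ($T_h$) and a cold bath ($T_c$) once each in a period $\tau$. The controlling potential is arbitrary, except that its mean-square gradient never exceeds $\gamma M$. We determine the maximal power, up to absolute constant factors, for all $d,\tau,M,T_h,T_c$. It is comparable to the power of an explicit Gaussian cycle multiplied by $\sqrt{1+\log_+\hat r}$, where $\hat r=T_h/\max\{T_c,M\tau/(dk_B)\}$. The Gaussian cycle is asymptotically optimal for long periods, and also as $T_h/T_c\to1$, uniformly in period and dimension. When $\hat r\to\infty$ with $d$ fixed and the division of the period optimized, the maximal power is asymptotic to $M\sqrt{\kappa_d\log\hat r}$. Here $\kappa_d$ is the best constant in an entropy–transport inequality on the $d$-dimensional torus. We show that $\frac14<\kappa_d<\frac12$ and $\kappa_d\to\frac12$, so the leading term depends on the dimension.

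**Keywords:** Stochastic thermodynamics, finite-time engines, optimal transport, constrained control

## I. Introduction

Carnot's theory limits the fraction of heat that an engine can turn into work to $\eta_C=1-T_c/T_h$, but it does not limit the rate of conversion. Rates entered the subject through models of finite heat conduction, such as that of Curzon and Ahlborn [3]. Stochastic thermodynamics [4], [5] allows them to be computed from the dynamics of the working particles. In that framework, Schmiedl and Seifert [6] optimized a Brownian engine in a harmonic trap, and Aurell, Mejía-Monasterio and Muratore-Ginanneschi [7] related least dissipation to optimal mass transport.

An unrestricted potential can extract unlimited power, so the actuation must be constrained. One option is to restrict the stiffness of a trap [8]. Fu, Taghvaei, Chen and Georgiou [1] instead admitted potentials $U$ of any shape, subject to

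$$\frac1\gamma\int_{\mathbb R^d}|\nabla_xU(t,x)|^2\rho(t,x)\,dx\le M \tag{1}$$

throughout the cycle, where $\rho$ is the state of the ensemble. For hot and cold phases of equal duration, they bounded the power by $\frac M8(r-1)$, where $r=T_h/T_c$. This bound was extended to general temperature profiles in [2], which leaves its tightness open. A lower bound is also stated in [1], but the cycle behind it violates (1) in the hot phase (Remark 1). These bounds involve neither the period $\tau$ nor the dimension $d$. Yet, as [1] points out, a vanishing period is not physical.

The present work determines how the maximal power depends on both. With $\Delta T=T_h-T_c$, define a reduced period and an effective temperature ratio by

$$\hat\tau=\frac{M\tau\,\Delta T}{d\,k_BT_h^2},\qquad \hat r=\frac{T_h}{\max\{T_c,\;M\tau/(dk_B)\}}. \tag{2}$$

There is a Gaussian cycle that obeys (1) and delivers

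$$P_G=\frac{d\,k_B\Delta T}{\tau}\,\psi(\hat\tau),\qquad \psi(x)=\log y-\frac{y-1}{2y},\quad y=\frac{1+\sqrt{1+x/2}}2 . \tag{3}$$

Let $P_d(\tau)$ be the supremum of the power under (1), over overdamped cycles of period $\tau$ with one hot and one cold phase. We prove that

$$c\,P_G\sqrt{1+\log_+\hat r}\;\le\;P_d(\tau)\;\le\;C\,P_G\sqrt{1+\log_+\hat r}$$

for all parameter values, where $c,C>0$ are absolute constants and $\log_+=\max\{\log,0\}$. In three limits we find the exact leading term:

$$P_d(\tau)\sim P_G\quad(r\to1\ \text{ or }\ \hat\tau\to\infty),\qquad P_d(\tau)\sim M\sqrt{\kappa_d\log\hat r}\quad(\hat r\to\infty,\ d\text{ fixed}).$$

The constant $\kappa_d$ is given by a variational formula, not in closed form. It exceeds the value $\frac14$ that linearization about a flat state would give. It tends to $\frac12$ as $d\to\infty$, but equals $\frac12$ in no finite dimension.

Several ideas are borrowed. The use of the HWI inequality to limit power comes from [1]; we use its dimensional form [11]. Weighting the dissipation by the elapsed time goes back to Brezis's estimates for gradient flows [9]. Gupta, Balakrishnan and Ramdas [10] showed that the worst-case relative length of a quadratic gradient flow grows like the square root of the logarithm of the condition number. Our cycles with geometrically spaced length scales adapt the idea of their examples.

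Section II sets up the model, and Section III introduces $\kappa_d$. Section IV estimates the two isothermal transitions. Section V constructs the cycles and proves the main results, Theorems 7 and 8. Three technical proofs are placed in the Appendix.

## II. Stochastic thermodynamic model

### A. Langevin dynamics and the Carnot-like cycle

Particles obey

$$\gamma\,dX_t=-\nabla_xU(t,X_t)\,dt+\sqrt{2\gamma k_BT(t)}\,dB_t . \tag{4}$$

As in [1], $T(t)=T_h$ on $(0,t_1)$ and $T(t)=T_c$ on $(t_1,\tau)$, where $T_h>T_c>0$. The switches are instantaneous, and $t_3=\tau-t_1$. The density of $X_t$ is $\rho(t)$, and we write $\rho_a=\rho(0)$ and $\rho_b=\rho(t_1)$. Entropy and Fisher information are

$$S(\rho)=-\int\rho\log\rho,\qquad I(\rho)=\int\frac{|\nabla\rho|^2}{\rho}.$$

A weak solution of (4) is an *admissible cycle* if $\rho(\tau)=\rho(0)$ has finite second moment, (1) holds for almost every $t$, and $\int_0^\tau I(\rho(t))\,dt<\infty$. Given (1), the last condition says that the dissipation is finite.

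### B. Units and notation

We measure time in units of $\tau$, energy in units of $M\tau$, and length in units of $\tau\sqrt{M/\gamma}$, and we absorb $k_B$ into $T$. Thus, unless these symbols are displayed,

$$\gamma=k_B=M=\tau=1,\qquad \hat\tau=\frac{\Delta T}{dT_h^2},\qquad \hat r=\min\{r,\,dT_h\}.$$

For vector fields, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\rho(t))$. The force is $F=-\nabla U$, so (1) reads $\|F\|\le1$. The quadratic Wasserstein distance is $W_2$. All probability measures on $\mathbb R^d$ are assumed to have finite second moment.

### C. Heat, work, and power

The state satisfies $\partial_t\rho+\nabla\cdot(\rho v)=0$ with $v=F-T\nabla\log\rho$. Along an admissible cycle the entropy is absolutely continuous, and [12, Chs. 8 and 10]

$$\dot S=-\langle\nabla\log\rho,v\rangle,\qquad W_2(\rho(s),\rho(t))\le L(s,t):=\int_s^t\|v\|\,dt' . \tag{5}$$

Heat enters the ensemble at the rate

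$$q=-\langle F,v\rangle=T\dot S-\|v\|^2,\qquad |q|\le\|v\| . \tag{6}$$

Over a cycle, the work output equals the net heat intake. With $\Delta S=S(\rho_b)-S(\rho_a)$, the power is therefore, as in [1], [2],

$$P=\int_0^1q\,dt=\Delta T\,\Delta S-\int_0^1\|v\|^2dt . \tag{7}$$

Let $P_d(t_1,t_3)$ be the supremum of $P$ over admissible cycles with the given durations. In physical units, put

$$P_d(\tau)=\sup_{t_1+t_3=\tau}P_d(t_1,t_3),\qquad P_{d,\max}=\sup_{\tau>0}P_d(\tau).$$

## III. Free diffusion and Wasserstein geometry

### A. Standard estimates

Let $G_u$ be the density of $N(0,2u\,\mathrm{Id})$, and let $\mu_u=\mu*G_u$ be the heat flow of a probability measure $\mu$. This flow is the Wasserstein gradient flow of $-S$ [13], [12, Ch. 11]. It contracts $W_2$, its speed is $\sqrt{I(\mu_u)}$, and this speed is nonincreasing. For any $z$ of finite entropy and almost every $u$,

$$\frac{d}{du}S(\mu_u)=I(\mu_u)\le\frac d{2u},\qquad \frac12\frac d{du}W_2(\mu_u,z)^2\le S(\mu_u)-S(z). \tag{8}$$

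We also use the dimensional form [11, Sec. 3.4] of the HWI inequality of Otto and Villani [14]. When $I(\mu)<\infty$, it states that

$$S(\nu)-S(\mu)\le d\log\Big(1+\frac{\sqrt{I(\mu)}\,W_2(\mu,\nu)}d\Big)\le\sqrt{I(\mu)}\,W_2(\mu,\nu). \tag{9}$$

Define the time-weighted dissipation of free diffusion by

$$\Phi_u(\mu)=\int_0^us\,I(\mu_s)\,ds=\int_0^u\big(S(\mu_u)-S(\mu_s)\big)\,ds . \tag{10}$$

Monotonicity of $I(\mu_s)$, together with (8) for $z=\mu_u$, gives

$$\tfrac12u^2I(\mu_u)\le\Phi_u(\mu)\le\tfrac12\min\{ud,\;W_2(\mu,\mu_u)^2\}. \tag{11}$$

### B. An entropy–transport constant

Let $h(a)=a\log a-a+1$. On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the heat flow tends to the uniform density $1$, and $\Phi_\infty(\mu)=\int_0^\infty\!\int h(\mu_u)\,dx\,du$. Define

$$\kappa_d=\sup_{\mu\ne1}\ \frac{\int_0^\infty\!\int_{\mathbb T^d}h(\mu_u)\,dx\,du}{W_2(\mu,1)^2}, \tag{12}$$

where $\mu$ ranges over probability measures on $\mathbb T^d$. With normalized volume, the ratio is unchanged when the torus is dilated. Replacing $\mu$ by $\mu_s$ and letting $s\to0$ shows that smooth positive densities give the same supremum. Between two such densities the optimal map is $x+\nabla\varphi(x)$, where $\varphi$ is smooth and periodic and $\mathrm{Id}+\nabla^2\varphi>0$ [15].

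**Proposition 1.** *The sequence $\kappa_d$ is nondecreasing, tends to $\frac12$, and satisfies*

$$\frac14<\kappa_d\le\frac12\Big(1+\frac1{800\,d^{3/2}}\Big)^{-1}.$$

*Proof.* See Appendix A. ∎

The same constant controls diffusion in $\mathbb R^d$ when the uniform density is replaced by a state of small Fisher information.

**Proposition 2.** *For every $d$ and $\varepsilon>0$ there is $C(d,\varepsilon)$ such that, for all $u>0$ and all probability measures $\mu,z$ on $\mathbb R^d$ with $I(z)<\infty$,*

$$\sqrt{\Phi_u(\mu)}\le(\sqrt{\kappa_d}+\varepsilon)\,W_2(\mu,z)+C(d,\varepsilon)\,u\sqrt{I(z)} .$$

*Proof.* See Appendix B. ∎

## IV. Cyclic operation under a constrained potential

### A. The cold transition

Suppose $P>0$. Then $\Delta S>0$ by (7), and the heat intake of the cold phase is negative by (6). In that phase,

$$1\ge\|v+T_c\nabla\log\rho\|^2\ge\|v\|^2-2T_c\dot S .$$

Integration gives $\int_{t_1}^1\|v\|^2dt+2T_c\Delta S\le t_3$. Together with (5)–(7), this yields

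$$P\le L(0,t_1),\qquad W_2(\rho_a,\rho_b)\le t_3,\qquad \int_0^1\|v\|^2dt\le\Delta T\,\Delta S\le\frac r2 . \tag{13}$$

Large power therefore requires a long hot path whose end points are close together.

### B. The hot transition

For $t\le t_1$, let $V(t)^2=\int_0^ts\|v(s)\|^2ds$. By the Cauchy–Schwarz inequality,

$$L(s,t)\le V(t)\sqrt{\log(t/s)}. \tag{14}$$

**Lemma 3.** *Every admissible cycle satisfies, for $t\le t_1$,*

$$V(t)\le\sqrt{\Phi_{T_ht}(\rho_a)}+2t,\qquad L(0,t)\le3\sqrt{dT_ht}+4t . \tag{15}$$

*If $P>0$, then $V(t_1)\le3$. If in addition $\hat r\ge1$, then $L(0,t_1/\hat r)\le7$.*

*Proof.* Let $\tilde\rho(t)=\rho_a*G_{T_ht}$, which is the law of $X_0+\sqrt{2T_h}B_t$. This variable differs from $X_t$ by $\int_0^tF\,ds$, so $W_2(\rho(t),\tilde\rho(t))\le t$. Two applications of (9) give, for $s<t$,

$$S(\rho(t))-S(\rho(s))\le S(\tilde\rho(t))-S(\tilde\rho(s))+t\sqrt{I(\tilde\rho(t))}+s\sqrt{I(\rho(s))}.$$

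Write $\Phi=\Phi_{T_ht}(\rho_a)$ and $V=V(t)$. Multiply by $T_h$ and integrate over $s\in(0,t)$. Using (10), (11), $T_h\sqrt{I(\rho)}\le\|v\|+1$, and $\int_0^ts\|v\|ds\le tV/\sqrt2$, we obtain

$$T_h\int_0^ts\dot S\,ds\le\Phi+t\sqrt{2\Phi}+\frac{tV}{\sqrt2}+\frac{t^2}2 .$$

By (6), $\|v\|^2\le T_h\dot S+\|v\|$, so $V^2$ exceeds the left side by at most $tV/\sqrt2$. Hence

$$(V-t/\sqrt2)^2\le\Phi+t\sqrt{2\Phi}+t^2\le(\sqrt\Phi+t)^2,$$

which proves the first bound.

By (11), it follows that $V(t)\le\sqrt{dT_ht/2}+2t$. Summing (14) over the intervals $(2^{-k-1}t,2^{-k}t)$, $k\ge0$, gives the second bound.

If $P>0$, then $W_2(\rho_a,\tilde\rho(t_1))\le t_3+t_1=1$ by (13). So (11) gives $V(t_1)\le1/\sqrt2+2<3$. For the last claim, use (15) when $\hat r=dT_h$. When $\hat r=r$, use Cauchy–Schwarz and the last bound in (13). ∎

## V. Limits to power

### A. Gaussian cycles

Differentiation shows that the function in (3) is

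$$\psi(x)=\max_{a\ge0}\Big\{\log\Big(1+\frac{a\sqrt x}2\Big)-a^2\Big\}. \tag{16}$$

It is positive and increasing. It behaves like $x/16$ near $0$ and like $\frac12\log x$ at infinity. The substitution $a=b\sqrt x$ shows that $\psi(x)/x$ is nonincreasing. From this and (16), for $k\ge1$,

$$\psi(x)\le\frac x{16},\qquad\psi(kx)\le k\psi(x),\qquad\psi(kx)\le\psi(x)+\tfrac12\log k. \tag{17}$$

The next cycle is that of [6] and [1, Sec. V-C], with the initial width chosen so that (1) holds in both phases.

**Proposition 4.** *A quadratic potential with $t_1=t_3$ gives an admissible cycle of power $P_G$.*

*Proof.* Take $\rho=N(0,\sigma^2\mathrm{Id})$. Let $\sigma$ move at constant speed from $\sigma_a=\sqrt d\,T_h$ to $y\sigma_a$ and back, where $y>1$ solves $y(y-1)=\hat\tau/8$. The force is $F=(\dot\sigma-T/\sigma)x/\sigma$, and

$$\|v\|=\sqrt d\,|\dot\sigma|=2(y-1)dT_h=\frac{\eta_C}{4y}.$$

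In the hot phase, $\|F\|$ is the distance between $\|v\|$ and $\sigma_a/\sigma$, both of which lie in $[0,1]$. In the cold phase, $\|F\|\le\eta_C+T_c/T_h=1$. By (7), the power is $d\Delta T\,[\log y-4(y-1)^2/\hat\tau]=P_G$. ∎

### B. Cycles with many length scales

A *lattice cycle* is a pair $(\rho,J)$ on $[0,1]\times\mathbb R^d$, periodic under a lattice $\ell\mathbb Z^d$, with the following properties:

- $\rho$ is continuous and positive, has cell average $1$, and satisfies $\rho(0)=\rho(1)$;
- $J$ has cell average $0$, and $\partial_t\rho+\nabla\cdot J=0$;
- both are smooth on each closed interval of a finite partition of $[0,1]$.

We put $v=J/\rho$ and $F=v+T\nabla\log\rho$, and we define norms, heat and power by cell averages. Several lattice cycles can be run in different parts of one wide ensemble.

**Lemma 5.** *Consider finitely many lattice cycles with the same $t_1,t_3$, forces $F_j$ and powers $P^{(j)}$. Let $p_j>0$ satisfy $\sum_jp_j<1$ and $\sup_t\sum_jp_j\|F_j\|^2<1$. Then $P_d(t_1,t_3)\ge\sum_jp_jP^{(j)}$.*

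*Proof.* See Appendix C. ∎

In the following construction, the cold phase writes the same pattern at many length scales at once. In the hot phase these copies relax one after another, so the available force can be applied to each in turn.

**Proposition 6.** *For fixed $d$ and $t_3\in(0,1)$, and uniformly in the temperatures,*

$$\liminf_{\hat r\to\infty}\frac{P_d(t_1,t_3)}{\sqrt{\log\hat r}}\ge t_3\sqrt{\kappa_d}.$$

*Proof.* Fix $\varepsilon\in(0,\frac12)$ and a smooth positive density $\mu\ne1$ on $\mathbb T^d$. Write $W=W_2(\mu,1)$ and $\Phi=\Phi_\infty(\mu)$. The function $g(s)=e^{2s}I(\mu_{e^s})$ has integral $\Phi$ over $\mathbb R$, and its derivative is integrable. We can therefore fix $\delta>0$ such that, for every $s$,

$$\sum_{j\in\mathbb Z}g(s+j\delta)\le\frac\Phi\delta+\int|g'|\le(1+\varepsilon)\frac\Phi\delta .$$

Let $\Lambda=\log\hat r$ and $n=\lfloor\delta^{-1}\log(\hat r/\Lambda^2)\rfloor$. For $1\le j\le n$, set

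$$\ell_j^2=\Lambda e^{j\delta}\max\{T_c,1/d\},\qquad b=\frac{(1-2\varepsilon)^2t_3^2}{nW^2},\qquad p_j=\frac b{\ell_j^2},\qquad\beta^2=\frac\delta{(1+2\varepsilon)b\Phi}.$$

Then $\ell_j^2\le T_h/\Lambda$ and $\sum_jp_j\le d/(W^2\Lambda)$. As $\hat r\to\infty$, we have $n\delta\sim\Lambda$, and $\beta$ is of order $\sqrt\Lambda$.

*Hot phase.* Let $u(t)=(T_h/\beta)(1-e^{-\beta t})$, so that $T_h-\dot u=\beta u$. Take

$$\rho_j(t,x)=\mu_{u(t)/\ell_j^2}(x/\ell_j),\qquad J_j=-\dot u\,\nabla\rho_j .$$

Then $F_j=\beta u\nabla\log\rho_j$, and

$$\sum_jp_j\|F_j\|^2=\beta^2b\sum_jg\big(\log(u/\ell_j^2)\big)\le\frac{1+\varepsilon}{1+2\varepsilon}.$$

The final values $u_j=u(t_1)/\ell_j^2$ are at least $(\Lambda/\beta)(1-e^{-\beta t_1})$, which tends to infinity. The heat rates are $q_j=\beta u\dot u\,I(\rho_j)$. Hence the weighted heat intake is

$$\beta b\sum_j\Phi_{u_j}(\mu)\sim\beta bn\Phi\sim\frac{1-2\varepsilon}{\sqrt{1+2\varepsilon}}\;t_3\sqrt{\frac{\Phi}{W^2}\,\Lambda}. \tag{18}$$

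*Cold phase.* On $\mathbb T^d$, first interpolate linearly from $\mu_{u_j}$ to $1$ in time $\varepsilon t_3$, with flux $\nabla\Delta^{-1}(\mu_{u_j}-1)/(\varepsilon t_3)$. The speed of this step tends to zero uniformly in $j$. Then follow the Wasserstein geodesic from $1$ to $\mu$ at speed $W/((1-\varepsilon)t_3)$. Its mean flux is $\int\nabla\varphi\,dx=0$. Along both steps, $\sqrt I\le C_0$ for a constant that depends only on $\mu$.

Dilate this path by $\ell_j$. Since $T_c/\ell_j\le\ell_j/\Lambda$, for large $\hat r$ we get

$$\sum_jp_j\big(\|v_j\|+T_c\sqrt{I(\rho_j)}\big)^2\le nb\Big(\frac W{(1-\varepsilon)t_3}+\frac{C_0}\Lambda\Big)^2\longrightarrow\Big(\frac{1-2\varepsilon}{1-\varepsilon}\Big)^2<1 .$$

The left side bounds both $\sum_jp_j\|F_j\|^2$ and $\sum_jp_j|q_j|$. So Lemma 5 applies, and the cold phase subtracts at most $1$ from (18). Finally, let $\varepsilon\to0$ and take the supremum over $\mu$. ∎

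### C. Maximum power at a given period

**Theorem 7.** *Consider admissible Carnot-like cycles of the overdamped dynamics (4) under the constraint (1). For all $d\ge1$, $\tau>0$, $M>0$ and $T_h>T_c>0$,*

$$P_G\le P_d(\tau)\le\min\Big\{\frac{P_G}{(1-\sqrt{\eta_C})^3},\ \ P_G+\frac{5\,d\,k_B\Delta T}\tau\Big\}. \tag{19}$$

*Moreover, there are absolute constants $c,C>0$ such that*

$$c\,P_G\sqrt{1+\log_+\hat r}\le P_d(\tau)\le C\,P_G\sqrt{1+\log_+\hat r}. \tag{20}$$

*Both statements also hold for $P_d(\tau/2,\tau/2)$.*

In particular, $P_d(\tau)/P_G\to1$ as $r\to1$ and as $\hat\tau\to\infty$, in each case uniformly in the other parameters.

*Proof.* The lower bound in (19) is Proposition 4. For the upper bounds, take a cycle with $P>0$. Given $K>1$, let $t_K$ be the infimum of the times in $[0,t_1]$ at which $T_h\sqrt{I(\rho)}\le K$. If there are none, let $t_K=t_1$. Almost everywhere on $(0,t_K)$,

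$$\|v\|\ge T_h\sqrt{I(\rho)}-1\ge\frac{K-1}K\,T_h\sqrt{I(\rho)}\ge K-1. \tag{21}$$

By (9) and the continuity of $S$ and $W_2$ along the cycle,

$$S(\rho_b)-S(\rho(t_K))\le d\log\Big(1+\frac{K\,W_2(\rho(t_K),\rho_b)}{dT_h}\Big). \tag{22}$$

*First upper bound in (19).* Take $K=1/(1-\sqrt{\eta_C})$. Since $\dot S\le\sqrt{I(\rho)}\,\|v\|$, (21) gives $\Delta T\,\dot S\le\sqrt{\eta_C}\,\|v\|^2$ on $(0,t_K)$. Let $\mathcal A=\int_0^1\|v\|^2dt$. The cycle is a closed curve of length at most $\sqrt{\mathcal A}$, so any two of its states are within distance $\sqrt{\mathcal A}/2$. Thus (7) and (22) give

$$P\le d\Delta T\log\Big(1+\frac{K\sqrt{\mathcal A}}{2dT_h}\Big)-\frac{\mathcal A}K .$$

Substituting $\mathcal A=Kd\Delta T\,a^2$ and using (16) and (17), we find $P\le d\Delta T\,\psi(K^3\hat\tau)\le K^3P_G$.

*Second upper bound in (19).* Take $K=6$. By (21), (15) and (11),

$$5t_K/\sqrt2\le V(t_K)\le\sqrt{dT_ht_K/2}+2t_K .$$

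Hence $t_K\le dT_h/4$, and (15) gives $L(0,t_K)\le\frac52dT_h$. In the hot phase, $\Delta T\,\dot S-\|v\|^2\le\eta_Cq\le\eta_C\|v\|$. So the interval $(0,t_K)$ contributes at most $\frac52d\Delta T$ to the last expression in (7).

Write $\int_{t_K}^{t_1}\|v\|^2dt=d\Delta T\,a^2$, so that $W_2(\rho(t_K),\rho_b)\le a\sqrt{d\Delta T}$. By (22), the interval $(t_K,t_1)$ contributes at most

$$d\Delta T\big[\log(1+6a\sqrt{\hat\tau})-a^2\big]\le d\Delta T\,\psi(144\hat\tau)\le P_G+d\Delta T\log12 .$$

Dissipation in the cold phase only lowers $P$, and $\frac52+\log12<5$. This proves (19).

*Upper bound in (20).* If $\eta_C\le\frac12$ or $\hat\tau\ge\frac12$, it follows from (19). Otherwise $dT_h=\eta_C/\hat\tau>1$, so $\hat r>1$, and

$$P_G=\eta_C^2\,\psi(\hat\tau)/\hat\tau\ge\tfrac12\psi(\tfrac12).$$

In this case (13), (14) and Lemma 3 give

$$P\le L(0,t_1/\hat r)+L(t_1/\hat r,t_1)\le7+3\sqrt{\log\hat r},$$

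as required.

*Lower bound in (20).* Apply Proposition 6 with $d=1$ and $t_3=\frac12$, recalling that $\kappa_1>\frac14$. There is then an absolute $r_0>1$ such that, for $\hat r\ge r_0$, some one-dimensional cycle delivers at least $\frac M5\sqrt{1+\log\hat r}$.

In dimension $d$, run an independent cycle of this kind in each coordinate, with $M/d$ in place of $M$. By (2), each has the same $\hat r$ as the full problem. Mean-square forces and powers add, so the total power is again at least $\frac M5\sqrt{1+\log\hat r}$. This suffices, because $P_G\le M/16$ by (17). For $\hat r<r_0$, use Proposition 4.

All cycles used for the lower bounds have $t_1=t_3$. ∎

**Remark 1.** The lower bound $\frac M8\frac{(r-1)^2}{r+1}$ stated in [1] is derived by imposing (1) in the cold phase only. It fails when (1) is imposed throughout. To see this, subtract a multiple of $\int_0^1\dot S\,dt=0$ from (7), a device used in [2]. With $\theta=\sqrt{T_hT_c}$,

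$$q-\theta\dot S=-\|F\|^2+(T+\theta)\langle F,\nabla\log\rho\rangle-\theta T\,I(\rho)\le\frac{(T-\theta)^2}{4\theta T}\|F\|^2 .$$

Hence $P_{d,\max}\le M(\sqrt r-1)^2/(4\sqrt r)$. This is smaller than the stated lower bound for every $r>1$, because $2(r+1)<\sqrt r(\sqrt r+1)^2$.

### D. Maximum power in a given dimension

**Theorem 8.** *In the setting of Theorem 7, fix $d\ge1$ and $\alpha\in(0,1)$. As $\hat r\to\infty$, uniformly in the remaining parameters,*

$$P_d\big((1-\alpha)\tau,\alpha\tau\big)\sim\alpha M\sqrt{\kappa_d\log\hat r},\qquad P_d(\tau)\sim M\sqrt{\kappa_d\log\hat r}.$$

*If the period is also optimized, then $P_{d,\max}\sim M\sqrt{\kappa_d\log(T_h/T_c)}$ as $T_h/T_c\to\infty$.*

*Proof.* The lower bounds follow from Proposition 6. For $P_d(\tau)$, take $\alpha$ close to $1$. For $P_{d,\max}$, also take $\tau\le dk_BT_c/M$, so that $\hat r=r$.

Since $\hat r\le r$, all three upper bounds follow if, for every $\varepsilon'>0$, every admissible cycle satisfies

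$$P\le(t_3\sqrt{\kappa_d}+\varepsilon')\sqrt{\log_+\hat r}+C'(d,\varepsilon'). \tag{23}$$

Assume $P>0$, and let $\delta\in(0,\frac12)$. Since $V(t_1)\le3$,

$$\int_{(1-\delta)t_1}^{t_1}\|v\|^2dt\le\frac{18}{t_1}.$$

At some time in this interval, therefore, $\|F\|\le1$ and $\|v\|\le\sqrt{18/\delta}/t_1$. By (5) and (13), the state $z$ at that time satisfies

$$T_ht_1\sqrt{I(z)}\le5/\sqrt\delta,\qquad W_2(\rho_a,z)\le t_3+5\sqrt\delta .$$

For $\theta\in(0,1)$, Lemma 3 and Proposition 2 now give

$$V(\theta t_1)\le(\sqrt{\kappa_d}+\varepsilon)(t_3+5\sqrt\delta)+5C(d,\varepsilon)\theta/\sqrt\delta+2\theta .$$

Choose $\varepsilon$ and $\delta$, and then $\theta$, depending only on $d$ and $\varepsilon'$, so that the right side is at most $t_3\sqrt{\kappa_d}+\varepsilon'$.

If $\hat r\ge1/\theta$, split the hot phase at $t_1/\hat r$ and $\theta t_1$. Then (13), (14) and Lemma 3 yield

$$P\le7+(t_3\sqrt{\kappa_d}+\varepsilon')\sqrt{\log\hat r}+3\sqrt{\log(1/\theta)}.$$

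If $\hat r<1/\theta$, then (20) and $P_G\le\frac1{16}$ bound $P$ in terms of $\theta$ alone. This proves (23). ∎

**Remark 2.** On a line, cycles through Gaussian states never deliver more than $M$. Indeed, if $\sigma$ is the standard deviation, then in the hot phase $q\le f\dot\sigma$, where $f=T_h/\sigma-\dot\sigma$ and $|f|\le1$. If $\dot\sigma<0$, then $f>0$ and $\dot\sigma\ge-1$. So $q\le\dot\sigma+1$ in every case. When $P>0$, Section IV-A then gives $P\le\sigma_b-\sigma_a+t_1\le t_3+t_1=1$. By Theorem 8, such cycles miss the maximum by an unbounded factor as $\hat r\to\infty$.

## VI. Concluding remarks

Under a mean-square force constraint, the period and the dimension enter the order of the maximal power only through the energy $M\tau/d$. At large temperature ratios, this energy acts as a floor for $k_BT_c$: cooling the cold bath below it gains at most a constant factor. Quadratic potentials are within a constant factor of optimal whenever $\hat r$ is bounded. For large $\hat r$, the maximum is approached by states that carry one pattern at many length scales, and the best pattern is a matter of solving (12).

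We have not computed any $\kappa_d$ exactly. Outside the three limits treated here, the maximal power is determined only up to constant factors. General temperature profiles, as in [2], and underdamped dynamics are not covered by our arguments.

## Appendix

### A. Proof of Proposition 1

Taking the product of $\mu$ with a uniform coordinate shows that $\kappa_d\le\kappa_{d+1}$.

*(i) Lower bound.* On $\mathbb T^1$, let $\mu=1+\varepsilon f$ with $f=\cos2\pi x-\cos4\pi x$, and let $g(x)=\int_0^xf$. The map $x+\varepsilon g(x)$ sends $\mu$ to $1$, so

$$W_2(\mu,1)^2\le\varepsilon^2\!\int g^2(1+\varepsilon g')=\varepsilon^2\!\int g^2=2\varepsilon^2\!\int_0^\infty\!\!\int f_u^2 .$$

On the other hand,

$$\Phi_\infty(\mu)=\frac{\varepsilon^2}2\int_0^\infty\!\!\int f_u^2-\frac{\varepsilon^3}6\int_0^\infty\!\!\int f_u^3+O(\varepsilon^4),\qquad\int f_u^3\,dx=-\tfrac34e^{-24\pi^2u}.$$

For small $\varepsilon>0$, the ratio in (12) therefore exceeds $\frac14$.

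*(ii) Upper bound.* Let $\mu$ be smooth and positive, and let $x+\nabla\varphi$ be the optimal map from $\mu_u$ to $1$. Then $\det(\mathrm{Id}+\nabla^2\varphi)=\mu_u$. The arithmetic–geometric mean inequality gives $\Delta\varphi\ge d(\mu_u^{1/d}-1)$. For almost every $u$, the derivative of $\frac12W_2(\mu_u,1)^2$ is $\int\nabla\varphi\cdot\nabla\mu_u=-\int\mu_u\Delta\varphi$. Hence

$$\tfrac12W_2(\mu,1)^2\ge\int_0^\infty\!\!\int(h+k)(\mu_u)\,dx\,du,\qquad k(a)=a\big[d(a^{1/d}-1)-\log a\big]\ge0. \tag{24}$$

For $a\ge1/e$, elementary bounds on the exponential give $h(a)\le a\log^2a\le3d\,k(a)$. For $a<1/e$, we have $h(a)\le1$.

Fix $x$. Let $u_*$ be the last time at which $\mu_u(x)=1/e$, or $0$ if there is none. Let $Y$ be the integral of $\mu_u(x)\log^2\mu_u(x)$ over the times at which $\mu_u(x)\ge1/e$. These times include all $u\ge u_*$, so

$$\int_0^\infty h(\mu_u(x))\,du\le u_*+Y .$$

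Suppose $u_*>0$, and put $\lambda(s)=\log\mu_{u_*/(1-s)}(x)$ for $0\le s\le\frac12$. By the formula for the Gaussian kernel, $\lambda(s)-\frac d2\log(1-s)$ is the logarithm of a Laplace transform, and hence convex. Thus $\lambda''\ge-2d$. Since $\lambda(0)=-1$,

$$\lambda(2s)-2\lambda(s)\ge1-2s^2d\ge\tfrac78\qquad\text{for }s\le1/(4\sqrt d).$$

For each such $s$, at least one of $|\lambda(s)|$ and $|\lambda(2s)|$ is at least $\frac14$. The set $\{|\lambda|\ge\frac14\}$ therefore has measure at least $1/(6\sqrt d)$. Changing variables back to $u$ gives $Y\ge u_*/(96e\sqrt d)$. Consequently,

$$\int_0^\infty h(\mu_u(x))\,du\le(1+96e\sqrt d)\,Y\le800\,d^{3/2}\int_0^\infty k(\mu_u(x))\,du .$$

Integrating in $x$ and using (24) proves the upper bound.

*(iii) The limit.* We use a standard random-coding estimate; compare [17]. Let $d\ge36$ and $\omega=(4\pi e)^{d/2}$. Place $n$ independent uniform points $x_i$ on a torus of side $R$, where $R^d=n\omega$. Let $\mu$ be their empirical measure, and let $G^R_u$ be the periodized heat kernel. Relative to normalized volume, $\mu_u=\omega\sum_iG_u^R(\cdot-x_i)$. With $Z$ standard Gaussian,

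$$H(u):=\int h(\mu_u)=\frac1n\sum_i\mathbb E_Z\log\mu_u(x_i+\sqrt{2u}Z).$$

The inequality $\mu_u(x_i+w)\ge\omega G_u(w)$ gives $H(u)\ge\frac d2\log(1/u)\ge\frac d2(1-u)$. In the other direction, Jensen's inequality over the other points gives

$$\mathbb EH(u)\le\mathbb E\log\big(1+\omega G_u^R(\sqrt{2u}Z)\big).$$

Now use $\log(1+a)\le a^s/s$ with $s=d^{-1/2}$. For $u\ge1$,

$$\limsup_{n\to\infty}\mathbb EH(u)\le s^{-1}u^{-sd/2}\Big(\frac{e^s}{1+s}\Big)^{d/2}\le2\sqrt d\,u^{-3}.$$

Also, $h(a)\le(a-1)^2$ and Parseval's identity give, uniformly in $n$,

$$\mathbb EH(u)\le\frac1n\sum_{m\in\mathbb Z^d\setminus\{0\}}e^{-8\pi^2|m|^2u/R^2}\le C_du^{-d/2}.$$

By the reverse Fatou lemma, some configuration therefore satisfies

$$\int_1^\infty u^2I(\mu_u)\,du=H(1)+2\int_1^\infty uH(u)\,du\le7\sqrt d .$$

Fix $a\in(0,1)$. Using $I(\mu_u)\le d/(2u)$ on $(a^2,1)$ and Cauchy–Schwarz on $(1,\infty)$, we get

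$$W_2(\mu_{a^2},1)\le\int_{a^2}^\infty\sqrt{I(\mu_u)}\,du\le\sqrt{2d}\,(1-a)+\sqrt7\,d^{1/4}.$$

Meanwhile, $\Phi_\infty(\mu_{a^2})\ge\int_{a^2}^1H\,du\ge\frac d4(1-a^2)^2$. Hence $\liminf_{d\to\infty}\kappa_d\ge(1+a)^2/8$. Letting $a\to1$ completes the proof. ∎

### B. Proof of Proposition 2

By dilation we may take $u=1$. Below, $0<t\le1$, and constants depend only on $d$ and on their subscripts. The parameters $D\ge1$ and $\delta\in(0,1]$ are chosen at the end.

*(i) Regularizing $z$.* The probability density $k_\lambda\propto(\lambda^2+|x|^2)^{-d/2-3}$ is a mixture of the kernels $G_s$, with weight proportional to $s^{-4}e^{-\lambda^2/(4s)}$. By convexity and $W_2(z,z_s)\le s\sqrt{I(z)}$,

$$I(z*k_\lambda)\le I(z),\qquad W_2(z,z*k_\lambda)\le C\lambda^2\sqrt{I(z)}.$$

The bounds $|\nabla k_\lambda|\le Ck_\lambda/\lambda$ and $|\nabla^2k_\lambda|\le Ck_\lambda/\lambda^2$ pass to $z*k_\lambda$. Taking $\lambda$ large, it therefore suffices to treat smooth positive $z$ for which $\log z$ and $\nabla\log z$ are both $\delta$-Lipschitz. Write $W=W_2(\mu,z)$.

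*(ii) Reduction to relative entropy.* Let $y+\xi(y)$ be the optimal map from $z$ to $\mu$. Let $E=\{|\xi|\le D\}$, and let $\nu$ be the image of $z1_E$ under this map. The discarded mass is at most $W^2/D^2$. Fisher information is subadditive and homogeneous on positive measures, so (8) gives

$$\Phi_1(\mu)\le\Phi_1(\nu)+\frac{dW^2}{2D^2}. \tag{25}$$

Put $H(t)=\int z\,h(\nu_t/z)\ge0$. Then

$$I(\nu_t)=-H'(t)+\int\nabla\nu_t\cdot\nabla\log z\le-H'(t)+m\sqrt{I(\nu_t)},$$

where

$$m=\sup_{t\le1}\|\nabla\log z\|_{L^2(\mu_t)}\le\sqrt{I(z)}+\delta\sup_{t\le1}W_2(\mu_t,z)\le2\sqrt{I(z)}+\delta W .$$

Multiplying by $t$ and integrating gives $\Phi_1(\nu)\le\int_0^1H\,dt+m\sqrt{\Phi_1(\nu)}$. Thus

$$\sqrt{\Phi_1(\nu)}\le\Big(\int_0^1H\,dt\Big)^{1/2}+2\sqrt{I(z)}+\delta W. \tag{26}$$

*(iii) Comparison with a flat background.* Let $\zeta=\xi1_E$ and

$$K_t(x,y)=G_t(x-y-\zeta(y))-G_t(x-y).$$

For a cube $Q$, the function $\sigma_t^Q=1+\int_QK_t(\cdot,y)\,dy\ge0$ is the heat flow of Lebesgue measure displaced by $\zeta1_Q$. Apply (12) to this displacement on tori of growing side. Fatou's lemma gives

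$$\int_0^1\!\!\int_{\mathbb R^d}h(\sigma_t^Q)\,dx\,dt\le\kappa_d\int_Q|\zeta|^2dy .$$

Let $\sigma_t(x)$ be the average of $\sigma_t^Q(x)$ over all translates $Q$ of $[0,\delta^{-1/2}]^d$ that contain $x$. Then

$$\sigma_t(x)=1+\int K_t(x,y)\,\Theta(x-y)\,dy,\qquad\Theta(w)=\prod_i\big(1-\sqrt\delta\,|w_i|\big)_+ .$$

On each cube, $\log z$ varies by at most $\sqrt{d\delta}$. Jensen's inequality and Fubini's theorem therefore yield

$$\int_0^1\!\!\int z\,h(\sigma_t)\,dx\,dt\le e^{\sqrt{d\delta}}\kappa_dW^2. \tag{27}$$

*(iv) Error terms.* We have $\nu_t/z=\sigma_t+b_t+e_t$, where

$$b_t=\frac{z_t-z-(z1_{E^c})*G_t}z,\qquad e_t(x)=\int K_t(x,y)\Big(\frac{z(y)}{z(x)}-\Theta(x-y)\Big)dy .$$

Write $z(x+w)-z(x)$ as an integral of $\nabla z$ along a segment, and use $z(x+w)\le e^{|w|}z(x)$. This gives $\int(z_t-z)^2/z\le CI(z)$. Also, $(z1_{E^c})*G_t\le z_t\le Cz$. Hence

$$\int z\,b_t^2\le C\big(I(z)+W^2/D^2\big). \tag{28}$$

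The bracket in $e_t$ is at most $C\sqrt\delta\,|x-y|e^{|x-y|}$ in absolute value. So $|e_t|\le C\sqrt\delta\,(e_t'+e_t'')$, where $e'_t$ and $e''_t$ are the integrals of $|K_t(x,y)|\,|x-y|\,e^{|x-y|}$ over $\{y:|\zeta(y)|\le\sqrt t\}$ and its complement, respectively.

On the first set, the mean value theorem bounds the integrand by $C|\zeta(y)|G_{2t}(x-y)$. Therefore

$$\int z\,(e_t')^2\le C\int|\zeta|^2z_{2t}\le CW^2. \tag{29}$$

On the second set, bound $|K_t|$ by the sum of its two Gaussians. The integral of the integrand against $z(x)\,dx$ is then at most $C_D|\zeta(y)|z(y)\le C_Dt^{-1/2}|\zeta(y)|^2z(y)$. Thus $\int ze_t''\le C_Dt^{-1/2}W^2$.

Both Gaussians are at most $Ct^{-d/2}\exp(-(|x-y|-D)_+^2/4)$, so also $e_t''\le C_Dt^{-d/2}$. With $p=1+1/(2d)$, these two bounds give

$$\int z\,(e_t'')^p\le C_D\,t^{-3/4}W^2. \tag{30}$$

*(v) Conclusion.* For every $\epsilon>0$ and all $a,a'\ge0$,

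$$h(a')\le(1+\epsilon)h(a)+C_\epsilon\min\{|a'-a|^2,|a'-a|^p\}. \tag{31}$$

Indeed, on each side of $1$, $\log h(a)$ is a uniformly continuous function of $\log|a-1|$. So the first term suffices when $|a'-a|\le\vartheta|a-1|$, for a small $\vartheta=\vartheta(\epsilon)$. Otherwise $|a'-1|\le(1+1/\vartheta)|a'-a|$, and the second term suffices because $h(a')\le C\min\{|a'-1|^2,|a'-1|^p\}$.

Apply (31) with $a=\sigma_t$ and $a'=\nu_t/z$. The minimum is at most $C\big(b_t^2+\delta(e'_t)^2+\delta^{p/2}(e''_t)^p\big)$. So (27)–(30) give

$$\int_0^1H\,dt\le(1+\epsilon)e^{\sqrt{d\delta}}\kappa_dW^2+C_\epsilon\Big(I(z)+D^{-2}W^2+C_D\sqrt\delta\,W^2\Big).$$

Choose $\epsilon$ small, then $D$ large, and then $\delta$ small. Together with (25) and (26), this proves the proposition. ∎

### C. Proof of Lemma 5

Let $A_j=\nabla\Delta^{-1}(\rho_j-1)$. The periodic field $Y_j=J_j+\partial_tA_j$ has zero divergence and zero mean. It is therefore the row-wise divergence of the periodic antisymmetric matrix

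$$(\Omega_j)_{kl}=\Delta^{-1}\big(\partial_l(Y_j)_k-\partial_k(Y_j)_l\big).$$

Write $G=G_1$. Since $\sum_jp_j<1$, there are disjoint compact spherical shells $E_j$ with $\int_{E_j}G=p_j$. Choose smooth cutoffs $0\le\chi_j\le1$ with disjoint compact supports and $\chi_j=1$ on $E_j$. We can arrange that the sets $\operatorname{supp}\chi_j\setminus E_j$ have total $G$-measure at most $\delta$. With $a_j(x)=(G\chi_j)(\varepsilon x)$, define

$$\rho=\varepsilon^d\Big[G(\varepsilon x)+\sum_j\nabla\cdot(a_jA_j)\Big],\qquad J=\varepsilon^d\sum_j\big[\nabla\cdot(a_j\Omega_j)-a_j\partial_tA_j\big].$$

Then $\int\rho=1$ and $\rho(0)=\rho(1)$. By antisymmetry of $\Omega_j$, the equation $\partial_t\rho+\nabla\cdot J=0$ holds exactly. On the support of $a_j$, with $G$ and $\chi_j$ evaluated at $\varepsilon x$,

$$(\rho,\nabla\rho,J)=\varepsilon^dG\,\big[(1-\chi_j+\chi_j\rho_j,\ \chi_j\nabla\rho_j,\ \chi_jJ_j)+O(\varepsilon)\big].$$

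Elsewhere, $\rho=\varepsilon^dG(\varepsilon x)$ and $J=0$. In particular, for small $\varepsilon$ the density is positive and has bounded Fisher information.

The mean-square force and the heat rate are the integrals of $|J+T\nabla\rho|^2/\rho$ and $-(J+T\nabla\rho)\cdot J/\rho$. The region outside the supports contributes $O(\varepsilon^2)$. Averaging over cells shows that the two integrals differ from $\sum_jp_j\|F_j\|^2$ and $\sum_jp_jq_j$ by $O(\delta)+o(1)$ as $\varepsilon\to0$, uniformly in $t$. Taking $\delta$ and then $\varepsilon$ small, the force constraint holds and the power is arbitrarily close to $\sum_jp_jP^{(j)}$.

It remains to make the force a gradient. At each time, replace $v=J/\rho$ by its orthogonal projection $\nabla\phi$ onto the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\rho)$. The continuity equation is preserved, and $\phi$ is smooth in $x$ by elliptic regularity. The closure contains $\nabla\log\rho$, which is linear outside a compact set. So $\langle v,\nabla\log\rho\rangle$ is unchanged, while $\|v\|$ does not increase. Hence $\|F\|$ does not increase and $q$ does not decrease.

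The new force derives from the potential $U=-\phi-T\log\rho$. By the superposition principle [16], a weakly continuous probability solution of the Fokker–Planck equation with $\int_0^1\|F\|\,dt<\infty$ is the marginal flow of a weak solution of (4). The cycle is therefore admissible. ∎
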